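# Robust Constrained Offline Reinforcement Learning with Linear Features Is Equivalent to Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear Markov decision process with known features, least squares is enough to learn a distributionally robust policy. It is also enough to learn a policy that obeys a safety constraint. We determine what is needed to do both at once, in the *robust constrained linear MDPs (Lin-RCMDPs)* of Wang and Wang. The answer is one estimation problem, which we call *decoding*: given the next state, find the posterior of the transition factor that produced it.

Our offline algorithm `DECO-VI` turns any decoder into a policy. Safety is certified whatever the quality of the decoder. The sub-optimality is a parametric term plus a term linear in the decoding error, with no dependence on the number of states. Conversely, every learner for two-step Lin-RCMDPs yields a decoder. For every well-covered class of decoding problems, the two minimax rates agree up to logarithmic factors and a parametric term.

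We also prove that, given the source code of the simulator, Lin-RCMDPs with a fail state can be solved in polynomial time *if and only if* auxiliary-input one-way functions do not exist. The hardness needs only three features, two actions and two steps, and it extends to every divergence ball other than Huber contamination.

## 1 Introduction

A policy trained on logged or simulated data often has to meet a safety requirement in an environment that differs from the one that produced the data. Robust constrained MDPs model this situation. The agent maximizes its worst-case reward while keeping its worst-case utility above a threshold.

With linear features, each requirement alone can be met from a number of samples that does not depend on the state space [2–7]. Wang and Wang [1] combined the two in the Lin-RCMDP model and proposed a least-squares algorithm, `CROP-VI`, for it.

The combination has a difficulty that neither part has. A linear transition is a mixture of $d$ factors, and the worst case for reward may damage different factors than the worst case for utility. The right trade-off at the next state then depends on which factor produced that state. The features describe the future of a state and need not reveal its origin. For this reason the guarantee stated for `CROP-VI` does not hold in general (Remark 1). We therefore ask:

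> *What exactly must be learned, beyond the linear features, to be robust and safe at the same time?*

| Setting | Reference | What the learner uses |
|---|---|---|
| Robust, linear | [2–5] | linear regression |
| Constrained, linear | [6, 7] | linear regression |
| Robust and constrained, tabular | [9, 10] | samples from every state-action pair |
| Robust and constrained, linear | **This work** | linear regression and a decoder, which is necessary |

Table 1: Comparison with the closest settings.

### 1.1 Contribution

- **Decoding is sufficient.** `DECO-VI` competes with all history-dependent policies under partial feature coverage. Its safety guarantee needs neither coverage nor an accurate decoder. With a fail state, it runs in polynomial time (Theorem 1).
- **Decoding is necessary, at the same rate.** For each factor, logarithmically many calls to any Lin-RCMDP learner recover the posterior (Theorem 2). This determines the minimax rate class by class (Corollary 3).
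- **A computational characterization.** Efficient planning from the simulator's code is equivalent to the non-existence of auxiliary-input one-way functions (Theorem 3). Among divergence balls, only contamination escapes the hardness (Theorem 4).

### 1.2 Related works

**Robust or constrained linear MDPs.** Factor-wise uncertainty comes from [8, 2]. Its sample complexity is studied in [3–5], and we use the coordinate-wise penalty of [2, 4]. Linear constrained MDPs without robustness are treated in [6, 7].

**Robust constrained MDPs.** Tabular sample bounds appear in [9, 10]. Ganguly and Ghosh [10] show that Markov policies can be suboptimal, and they compete with policies that meet the constraint on every trajectory. Our benchmark is the optimum under the original constraint in expectation. Kitamura et al. [11] prove NP-hardness for Markov policies with many constraints. Our hardness result has one constraint and allows arbitrary policies. Dynamic programming over sets of promised values is classical [12–14]. What we add is a way to learn these sets from linear features.

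**Reductions and oracles.** Decoding and backward probabilities are central to block MDPs [15]. The search for a necessary and sufficient oracle follows [16, 17]. In those works the representation is unknown and the task is exploration, whereas here the features are known and there is no exploration. Theorem 2 uses an adaptive form of the probing reduction of [18]. Theorems 3 and 4 use Naor's commitment scheme [19].

**Notation.** Let $\Delta_d$ be the simplex in $\mathbb R^d$, $\mathbf e_i$ the standard basis vectors, and $\|x\|_A=\sqrt{x^\top Ax}$. For a measure $\mu$ and a function $F$, write $\mu F=\sum_s\mu(s)F(s)$ and $[F]_\alpha=\min\{F,\alpha\}$. Vectors in $\mathbb R^2$ are indexed by $j\in\{r,g\}$ and compared coordinate-wise, and $\mathbf 1=(1,1)$. The symbol $\widetilde{\mathcal O}$ hides logarithmic factors.

## 2 Problem Setup

**Lin-RCMDPs.** The state space $\mathcal S$ is countable, the action space $\mathcal A$ is finite, the horizon is $H$, and the initial state is $s_1$. Rewards $r_h$ and utilities $g_h$ lie in $[0,1]$, and $j_h$ denotes either of them. Fix $\rho\in(0,1)$ and put $\bar\rho=\min\{\rho,1-\rho\}$.

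**Assumption 1** (Assumptions 1 and 2 of [1]). *There are a known map $\phi:\mathcal S\times\mathcal A\to\Delta_d$, unknown distributions $\mu_{h,i}$ on $\mathcal S$, and unknown vectors $\theta_{j,h}$ with $\|\theta_{j,h}\|_2\le\sqrt d$, such that $j_h=\phi^\top\theta_{j,h}$ and $P^0_h(\cdot\mid s,a)=\sum_i\phi_i(s,a)\mu_{h,i}$. The uncertainty set is*
$$\mathcal P_h(s,a)=\Big\{\sum_i\phi_i(s,a)\mu_i':\ D_{\rm TV}(\mu_i',\mu_{h,i})\le\rho\text{ for all }i\Big\}.$$

Policies may be randomized and may depend on the history. A strategy $P$ of nature selects an element of $\mathcal P_h(s_h,a_h)$ as a function of the history. The robust values are
$$V_j^\pi=\inf_P\mathbb E_{\pi,P}\sum_hj_h(s_h,a_h).$$
For Markov policies this agrees with the definition in [1], by [20].

A *fail state* is absorbing under $P^0$ and has zero reward and utility, as in [5]. We assume one only in statements about running time.

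**Robust Bellman operator.** We use the standard dual form.

**Lemma 1** ([20, 4]). *For $F:\mathcal S\to[0,H]$, we have $\inf_{P\in\mathcal P_h(s,a)}PF=\sum_i\phi_i(s,a)\sigma_{h,i}(F)$, where*
$$\sigma_{h,i}(F)=\rho\inf_sF(s)+\max_{\alpha\in[0,H]}\{\mu_{h,i}[F]_\alpha-\rho\alpha\}.$$

In words, nature takes the mass $\rho$ on which $F$ is largest and moves it to where $F$ is smallest. For $v:\mathcal S\to[0,H]^2$, define
$$(\mathbb B_hv)_j(s,a)=j_h(s,a)+\sum_i\phi_i(s,a)\sigma_{h,i}(v_j).$$

**Offline data and decoding.** The data are $K$ independent trajectories of a behavior policy under $P^0$. Let $m_h$ and $\Sigma_h$ be the mean and the second-moment matrix of $\phi(s_h,a_h)$ in the data. The next state has law $\nu_h=\sum_im_{h,i}\mu_{h,i}$. The posterior of the factor that produced it is
$$\eta_{h,i}(s')=m_{h,i}\,\mu_{h,i}(s')/\nu_h(s').$$
A *decoder* is any map $\widehat\eta_h:\mathcal S\to[0,1]^d$. Its errors are
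$$\mathrm{err}_{h,i}=\nu_h|\widehat\eta_{h,i}-\eta_{h,i}|,\qquad \chi_{h,i}=\min\Big\{1,\frac{\mathrm{err}_{h,i}}{m_{h,i}}\Big\},\qquad \mathrm{err}=\max_{h<H}\sum_i\mathrm{err}_{h,i},$$
with $\chi_{h,i}=1$ if $m_{h,i}=0$.

The factor is never observed. Still, when $\Sigma_h$ is invertible, Bayes' rule gives
$$\eta_h(s')=\mathrm{diag}(m_h)\,\Sigma_h^{-1}\,\mathbb E[\phi(s_h,a_h)\mid s_{h+1}=s'].$$
Decoding then amounts to regressing the previous feature vector on the next state.

**Learning goal.** We assume that the problem
$$\max_\pi V_r^\pi\quad\text{subject to}\quad V_g^\pi\ge b\tag{1}$$
has an optimal policy $\pi^\star$, with value $V^\star$. As in [1], we want both
$$\text{Sub-Opt}(\widehat\pi)=V^\star-V_r^{\widehat\pi}\qquad\text{and}\qquad\text{Violation}(\widehat\pi)=b-V_g^{\widehat\pi}$$
to be at most $\epsilon$.

## 3 DECO-VI: Decode-and-Certify Offline Value Iteration

Half of the trajectories are reserved for fitting the decoders, by any method. The others are divided into $2H$ groups of size $n=\lfloor K/(4H)\rfloor\ge1$. Step $h$ uses the step-$h$ transitions of two groups, called $\mathcal D_h^{\rm plan}$ and $\mathcal D_h^{\rm cert}$. We write a transition as $(\phi^\tau,r^\tau,g^\tau,s'_\tau)$. Set
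$$L=\lceil 8d\log(13ndH/\delta)\rceil,\qquad \mathcal G=\{0,H/n,\dots,H\},\qquad \mathcal W=\{(l/n,1-l/n):l=0,\dots,n\}.$$

### 3.1 Contracts

The algorithm builds convex polygons $\mathcal V_h(s)\subseteq[0,H-h+1]^2$ of reward-utility pairs that it can guarantee, starting from $\mathcal V_{H+1}(s)=\{0\}$. The grid points available at every state are the *floors*,
$$\mathcal F_h=\mathcal G^2\cap\bigcap_s\mathcal V_h(s).$$
If there is a fail state, we simply set $\mathcal F_h=\{0\}$.

A *contract* at step $h$ is a tuple $z=(\lambda,\bar\phi,N,\alpha,f)$. It consists of a direction $\lambda\in\mathcal W$, weights $\bar\phi\in[0,1]^d$, positive integers $N_1,\dots,N_d$, caps $\alpha\in[0,H]^{d\times2}$, and a floor $f\in\mathcal F_{h+1}$. Its *response* assigns a pair to each next state:
$$v^z(s')=\operatorname*{arg\,max}_{v\in\mathcal V_{h+1}(s'),\ v\ge f}\ \sum_{i,j}\frac{\lambda_j\bar\phi_i}{N_i}\,\widehat\eta_{h,i}(s')\min\{v_j,\alpha_{ij}\}.\tag{2}$$
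Ties are broken lexicographically. For measures $M=(M_1,\dots,M_d)$ and $v:\mathcal S\to[0,H]^2$, define
$$J_M(v;z)=\sum_{i,j}\lambda_j\bar\phi_i\big(M_i[v_j]_{\alpha_{ij}}+\rho(f_j-\alpha_{ij})\big).$$

### 3.2 Planning and certification

**Planning.** Given $(s,a,\lambda)$, put
$$\bar\phi_i=\frac{\lfloor nd\,\phi_i(s,a)\rfloor}{nd},\qquad N_i=\Big\lceil3L+\sum_{\mathcal D^{\rm plan}_h}\widehat\eta_{h,i}(s'_\tau)\Big\rceil,\qquad\widetilde\mu_i=\frac1{N_i}\sum_{\mathcal D_h^{\rm plan}}\widehat\eta_{h,i}(s'_\tau)\,\delta_{s'_\tau}.$$
Maximize $J_{\widetilde\mu}(v^z;z)$ over $(\alpha,f)$, and then round $\alpha$ down to $\mathcal G$. Call the resulting contract $z_h(s,a,\lambda)$. For each $f$, the maximization is a linear program in $\alpha$ and the values of $v$ at the sampled states.

**Certification.** With sums over $\mathcal D_h^{\rm cert}$, put
$$\Lambda_h=I+\sum_\tau\phi^\tau\phi^{\tau\top},\qquad\widehat\theta_j=\Lambda_h^{-1}\sum_\tau\phi^\tau j^\tau,\qquad\mu_i^{\rm ls}F=\mathbf e_i^\top\Lambda_h^{-1}\sum_\tau\phi^\tau F(s'_\tau).$$
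Let $\omega_{h,i}=\|\mathbf e_i\|_{\Lambda_h^{-1}}$ and $\Gamma_h(s,a)=2H\sqrt L\sum_i\phi_i(s,a)\omega_{h,i}$. For $z=z_h(s,a,\lambda)$, compute
$$\phi(s,a)^\top\widehat\theta_j+\sum_i\phi_i(s,a)\big(\mu_i^{\rm ls}[v_j^z]_{\alpha_{ij}}+\rho(f_j-\alpha_{ij})\big)-\Gamma_h(s,a).\tag{3}$$
Clip this number to $[0,H-h+1]$ and round it down to $\mathcal G$. Doing so for $j=r,g$ gives a pair $q_h(s,a,\lambda)$.

### 3.3 The algorithm

**Algorithm 1: `DECO-VI`.** The inputs are the batches, the decoders, the threshold $b$ and a tolerance $\epsilon\ge0$.

1. For $h=H,\dots,1$, let $\mathcal V_h(s)$ consist of the nonnegative pairs lying below some convex combination of $\{q_h(s,a,\lambda):a\in\mathcal A,\lambda\in\mathcal W\}$. Store it at the sampled states, and compute it on demand elsewhere.
2. Choose $v^1\in\mathcal V_1(s_1)$ to maximize $v^1_r$ subject to $v^1_g\ge b-\epsilon$. If no such pair exists, report failure.
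3. Return the following policy $\widehat\pi$. At step $h$, draw $(a,\lambda)$ from a distribution with $\mathbb E\,q_h(s_h,a,\lambda)\ge v^h$, and play $a$. On reaching $s_{h+1}$, set $v^{h+1}=v^{z}(s_{h+1})$, where $z=z_h(s_h,a,\lambda)$.

**Design rationale.** The caps in (2) stop factor $i$ from valuing gains that nature would remove. Different factors have different caps, so their relative weights at $s'$ matter, and the decoder supplies these weights. The decoder only proposes contracts. Their values are certified by least squares, so a poor decoder cannot produce a false safety claim.

## 4 Theoretical Guarantees

### 4.1 Main results

For a policy $\pi$, define
$$\beta_h(s,a)=\sum_i\phi_i(s,a)\Big(66H\sqrt L\,\omega_{h,i}+44(H-h)\chi_{h,i}\Big),\qquad\mathrm{Gap}(\pi)=\sup_P\mathbb E_{\pi,P}\sum_{h=1}^H\beta_h(s_h,a_h).$$

**Theorem 1** (Decoding is sufficient). *Suppose Assumption 1 holds and the decoders are independent of the batches. With probability at least $1-\delta$:*

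*(a) If `DECO-VI` returns $\widehat\pi$, then $\mathrm{Violation}(\widehat\pi)\le\epsilon$.*

*(b) For every policy $\pi$ with $V_g^\pi-\mathrm{Gap}(\pi)\ge b-\epsilon$, the algorithm returns a policy, and $V_r^{\widehat\pi}\ge V_r^\pi-\mathrm{Gap}(\pi)$.*

*If there is a fail state, the algorithm and its policy run in time polynomial in $n,d,H,|\mathcal A|$ and the bit length of the inputs, given the features and decoder values at the sampled and visited states.*

In particular, both errors are at most $\epsilon$ whenever $\mathrm{Gap}(\pi^\star)\le\epsilon$.

To state the converse, we isolate the estimation task. A *decoding problem* consists of distributions $p_1,\dots,p_d$ on a countable set $\mathcal X$ and a random vector $\Phi$ in a known finite set $\Xi\subset\Delta_d$. A sample is a pair $(\Phi,X)$ with $X\mid\Phi\sim\sum_i\Phi_ip_i$. With $m=\mathbb E\Phi$, the target is $\eta_i=m_ip_i/\sum_lm_lp_l$, and the loss is $\sum_i\mathbb E|\widehat\eta_i(X)-\eta_i(X)|$. Every problem of estimating class probabilities on $\mathcal X$ has this form, with $\Phi$ the one-hot label.

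The *risk* of a decoding method on a class is its largest expected loss. The risk of a Lin-RCMDP learner is its largest value of $\mathbb E\max\{\text{Sub-Opt},\text{Violation},0\}$.

**Theorem 2** (Decoding is necessary). *For every class $\mathfrak P$ of decoding problems there is an explicit class $\mathfrak M(\mathfrak P)$ of Lin-RCMDPs with behavior policies. Its members have horizon $2$, dimension $d+5$, and five states besides $\mathcal X$, one of which is a fail state.*

*Suppose a learner has risk $\epsilon$ on $\mathfrak M(\mathfrak P)$ from $K\ge2$ trajectories, and let $T=\lceil\log_2K\rceil$. Then $dT$ calls to it give a decoding method that uses $(T+1)K$ samples and has risk at most*
$$\frac{8dT}{\bar\rho}\,\epsilon+\frac{3d^{3/2}}{\sqrt K}.$$
*The reduction has polynomial overhead if the learner and its policies read features only at the states they encounter.*

**Remark 1.** One such instance has seven states and full feature coverage, and two of its states have identical features. Every policy that treats these two states alike has $\text{Sub-Opt}+\text{Violation}\ge\bar\rho/16$ (Appendix B.3). With a fixed tie-breaking rule, `CROP-VI` returns such a policy for every dataset, so it does not solve (1) in general. The analysis in [1] presumes a deterministic optimal policy that meets the threshold from every state and step.

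In sim-to-real transfer, the learner often owns the simulator. A *white-box instance* has bit strings as states, including a fail state. It is specified by a circuit for $\phi$, circuits that sample each $\mu_{h,i}$ from fair coins, rational $\theta_{j,h}$ and $b$, and the numbers $d,H,|\mathcal A|,\lceil1/\epsilon\rceil$ in unary.

A *planner* is a randomized polynomial-time algorithm that outputs a randomized circuit implementing a policy. On every feasible instance, that policy must have both errors at most $\epsilon$ with probability at least $2/3$.

**Theorem 3** (White-box planning). *Fix a rational $\rho\in(0,1)$. A planner exists if and only if auxiliary-input one-way functions do not exist. If they exist, there is no planner even for $d=3$, $H=2$, $|\mathcal A|=2$ and $\epsilon=\bar\rho/120$.*

Appendix A recalls the definition. Ordinary one-way functions are a special case, so the basic assumption of cryptography already rules out a planner.

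### 4.2 The case of partial feature coverage

**Assumption 2** (Clipped concentrability [4, 1]). *For all $h$, $i$ and $P$,*
$$\Sigma_h\succeq\frac d{C^\star_{\rm rob}}\min\Big\{\mathbb E_{\pi^\star,P}\,\phi_i^2(s_h,a_h),\frac1d\Big\}\,\mathbf e_i\mathbf e_i^\top.$$

**Corollary 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*
$$\mathrm{Gap}(\pi^\star)\le\widetilde{\mathcal O}\Big(\sqrt{C^\star_{\rm rob}d^2H^5/K}\Big)+44H^2\sqrt{C^\star_{\rm rob}\,\mathrm{err}}.$$

Thus $\widetilde{\mathcal O}(C^\star_{\rm rob}d^2H^5/\epsilon^2)$ trajectories suffice, together with those needed for decoding. Sample splitting costs one factor of $H$ relative to the unconstrained bound of [4]. In exchange, there is no burn-in that depends on the smallest state-action probability.

### 4.3 The case of full feature coverage

**Assumption 3.** *For all $h$, $\lambda_{\min}(\Sigma_h)\ge\kappa>0$.*

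**Corollary 2.** *Under Assumptions 1 and 3, with probability at least $1-\delta$, every policy $\pi$ satisfies*
$$\mathrm{Gap}(\pi)\le\widetilde{\mathcal O}\Big(\sqrt{dH^5/(\kappa K)}\Big)+22H^2\,\mathrm{err}/\kappa.$$

Both reductions are now linear in the error, so the rates match. Let $R_K^{\rm dec}$ be the minimax risk on $\mathfrak P$ from $K$ samples, and $R_K^{\rm RL}$ the minimax risk on $\mathfrak M(\mathfrak P)$ from $K$ trajectories.

**Corollary 3** (Equivalence). *Let $\mathfrak P$ be any class whose members satisfy $\lambda_{\min}(\mathbb E\Phi\Phi^\top)\ge\kappa$. There are $c,C>0$, depending only on $d,\kappa,\rho$, such that for all $K\ge C$,*
$$\frac{c\,R^{\rm dec}_{\lceil CK\log K\rceil}}{\log K}-\frac C{\sqrt K}\ \le\ R_K^{\rm RL}\ \le\ C\,R^{\rm dec}_{\lfloor cK\rfloor}+\frac{C\log K}{\sqrt K}.$$

For example, take binary labels, each of probability at least $1/4$, with a Lipschitz posterior on the rational points of $[0,1]^D$. The standard histogram and Assouad arguments [25] give $R_K^{\rm dec}\asymp K^{-1/(D+2)}$. The corresponding Lin-RCMDPs have this rate up to logarithms, although their feature dimension is seven for every $D$.

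### 4.4 Extension

The conclusion of [1] asks about other uncertainty sets. Replace $D_{\rm TV}$ by any divergence $\mathsf D$ on finite spaces that cannot increase when a Markov kernel is applied to both arguments. Assume that the balls $\{\mu':\mathsf D(\mu'\|\mu)\le\rho\}$ are closed and contain their centers. This covers KL, $\chi^2$, Hellinger and Rényi balls of any radius.

**Theorem 4.** *For every such $\mathsf D$ and every radius, one of the following holds.*

*(a) For some $\rho'\in[0,1]$, the ball around every $\mu$ is the contamination set $\{(1-\rho')\mu+\rho'\xi:\xi\text{ any distribution}\}$.*

*(b) For some constant $\epsilon>0$, a planner for $d=3$, $H=2$, $|\mathcal A|=2$ exists only if auxiliary-input one-way functions do not.*

In case (a) with a fail state, nature always sends the mass $\rho'$ to that state. The problem is then an ordinary linear constrained MDP.

## 5 Conclusion

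Robustness and safety together require the learner to infer where a state came from. A decoder suffices for every Lin-RCMDP, and two-step instances already force one to be learned at the same rate.

Several questions remain. Our algorithm covers total variation and one constraint, and its policy uses memory. The dependence on $d$, $H$, $\kappa$ and $\rho$ is not claimed to be optimal. For other divergences we prove only hardness.

## A Technical Lemmas

We use Hoeffding's inequality and the following form of Bernstein's inequality. A sum of independent $[0,1]$-valued variables whose mean is at most $y$ deviates from its mean by more than $\sqrt{2yL}+L$ with probability at most $e^{-L}$ on each side.

For nonzero nonnegative vectors $u$ and $u'$, the triangle inequality gives
$$\Big\|\frac u{\|u\|_1}-\frac{u'}{\|u'\|_1}\Big\|_1\le\frac{2\|u-u'\|_1}{\|u\|_1}.\tag{4}$$

**Lemma 2.** *Let $\ell_0=16\log(2dH/\delta)$. With probability at least $1-\delta$, $\Lambda_h\succeq(n\Sigma_h+I)/(2\ell_0)$ for all $h$.*

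*Proof.* If $n\le\ell_0$, the claim follows from $\Sigma_h\preceq I\preceq\Lambda_h$. Otherwise let $A=n\Sigma_h+\ell_0I$. The matrices $A^{-1/2}(\phi^\tau\phi^{\tau\top}+\ell_0I/n)A^{-1/2}$ are independent and positive semidefinite. They have norm at most $2/\ell_0$, and their means sum to $I$. By the matrix Chernoff bound [26], their sum is at least $I/2$ except with probability $de^{-\ell_0/16}\le\delta/H$. Hence $\ell_0\Lambda_h\succeq\Lambda_h-I+\ell_0I\succeq A/2$. ∎

Below, $U$ denotes uniform random bits. Consider functions $F_\zeta$, indexed by strings $\zeta$, whose input length and running time are polynomial in $|\zeta|$. The family is *auxiliary-input one-way* [21] if, for every randomized polynomial-time algorithm and every polynomial $Q$, there are infinitely many $\zeta$ for which the algorithm, given $(\zeta,F_\zeta(U))$, finds a preimage with probability below $1/Q(|\zeta|)$.

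**Lemma 3** ([22, 23]; see [21, 24] for the auxiliary-input setting).

*(a) If such families exist, there are polynomial-time maps $G_\zeta:\{0,1\}^\ell\to\{0,1\}^{3\ell}$, with $|\zeta|\le\ell\le\mathrm{poly}(|\zeta|)$, with the following property. No randomized polynomial-time algorithm, given $\zeta$, distinguishes $G_\zeta(U)$ from uniform with advantage at least $1/10$ for all sufficiently long $\zeta$.*

*(b) If they do not exist, there is a randomized algorithm that takes a circuit $C$, a value $C(U)$ and $\gamma>0$, and runs in time $\mathrm{poly}(|C|,1/\gamma)$. It outputs $U'$ such that $(U',C(U))$ is within total variation $\gamma$ of $(U,C(U))$.*

## B Analysis

### B.1 Proof of Theorem 1

We omit the index $h$ when it is fixed.

**Step 1: a high-probability event.** Condition on the decoders and on the batches of later steps. This fixes $\mathcal V_{h+1}$, $\mathcal F_{h+1}$ and the response to every contract.

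Call a contract *listed* if each $\bar\phi_i$ is a multiple of $1/(nd)$, each $N_i$ lies in $[3L,n+3L+1]$, and each $\alpha_{ij}$ lies in $\mathcal G$. Every $z_h(s,a,\lambda)$ is listed. A listed contract has $4d+3$ scalar parameters with at most $3nd$ values each, so there are at most $(3nd)^{7d}$ of them.

Let $\mathcal T_i$ consist of the constant $1$ and the functions $[v_j^z]_{\alpha_{ij}}$, for listed $z$ and $j\in\{r,g\}$. Put $x_i=nm_i$ and $y_i=n\,\nu\widehat\eta_i$. We claim that, with probability at least $1-\delta/H$, for all $i$ and all $F\in\mathcal T_i$,
$$\Big|\sum_{\mathcal D^{\rm cert}}\mathbf e_i^\top\Lambda^{-1}\phi^\tau\Big(F(s'_\tau)-\sum_l\phi_l^\tau\mu_lF\Big)\Big|\le H\omega_i\sqrt{L/2},\tag{5}$$
$$\Big|\sum_{\mathcal D^{\rm plan}}\widehat\eta_i(s'_\tau)F(s'_\tau)-n\,\nu(\widehat\eta_iF)\Big|\le\|F\|_\infty\big(\sqrt{2y_iL}+L\big),\tag{6}$$
$$\Lambda_{ii}\le2x_i+3L.\tag{7}$$

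For (5), condition on the features and apply Hoeffding's inequality, using $\sum_\tau(\mathbf e_i^\top\Lambda^{-1}\phi^\tau)^2\le\omega_i^2$. Bernstein's inequality gives (6). It also gives (7), because $\Lambda_{ii}\le1+\sum_\tau\phi_i^\tau$. The total failure probability is at most $13d(3nd)^{7d}e^{-L}\le\delta/H$. From now on, assume (5)–(7) at every step.

**Step 2: every certified pair is achieved.** Let $z=z_h(s,a,\lambda)$, and define
$$B_j(z)=j_h(s,a)+\sum_i\phi_i(s,a)\big(\mu_i[v_j^z]_{\alpha_{ij}}+\rho(f_j-\alpha_{ij})\big).$$
Since $v^z\ge f$ at every state, Lemma 1 gives $B(z)\le(\mathbb B_hv^z)(s,a)$. The latter pair lies in $[0,H-h+1]^2$.

The error $\mu_i^{\rm ls}F-\mu_iF$ equals the sum in (5) minus $\mathbf e_i^\top\Lambda^{-1}(\mu_lF)_{l\le d}$. This last term has absolute value at most $H\sqrt d\,\omega_i$. Also, $\widehat\theta_j-\theta_j=-\Lambda^{-1}\theta_j$, whose $i$-th coordinate has absolute value at most $\sqrt d\,\omega_i$. Since $L\ge20d$, the total error in (3) before subtracting the penalty is at most $0.6\,\Gamma_h$. Therefore
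$$B(z)-\big(2\Gamma_h(s,a)+H/n\big)\mathbf 1\ \le\ q_h(s,a,\lambda)\ \le\ (\mathbb B_hv^z)(s,a).\tag{8}$$

We show by backward induction that the policy, started from any $v^h\in\mathcal V_h(s)$, collects at least $v^h$ in expectation against every strategy of nature. Given $(a,\lambda)$, it collects at least $v^z(s')$ from each next state $s'$, by the induction hypothesis. By Lemma 1 and (8), it therefore collects at least $q_h(s,a,\lambda)$ from step $h$ on. Averaging over $(a,\lambda)$ completes the induction and proves (a).

It follows that $\mathcal V_h=\{0\}$ at a fail state. The two definitions of $\mathcal F_h$ therefore agree on our event.

**Step 3: accuracy of the decoded factors.** Define the measure $\widehat\mu_i(s')=(n/N_i)\,\widehat\eta_i(s')\nu(s')$. Put
$$A_i=\|\widehat\mu_i-\mu_i\|_1,\qquad A_i'=\big(\sqrt{2y_iL}+L\big)/N_i.$$
By (6), $|\widetilde\mu_iF-\widehat\mu_iF|\le\|F\|_\infty A_i'$ for $F\in\mathcal T_i$. We claim that
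$$A_i+A_i'\le22\chi_i+29\sqrt L\,\omega_i.\tag{9}$$

Taking $F=1$ in (6), and using $\sqrt{2y_iL}\le y_i/2+L$, gives
$$N_i\ge y_i/2+L,\qquad |N_i-y_i|\le\sqrt{2y_iL}+5L.$$
The measure $\widehat\mu_i$ has mass $y_i/N_i$. By (4), its normalization is within $2\chi_i$ of $\mu_i$. Hence $A_i\le2\chi_i+|N_i-y_i|/N_i$, and this bound also holds when $y_i=0$. It follows that
$$A_i+A_i'\le2\chi_i+\frac{2\sqrt{2y_iL}+6L}{N_i}\le2\chi_i+10\sqrt{L/N_i}.$$

- If $\chi_i>1/2$, the last term is at most $10\le20\chi_i$.
- If $\chi_i\le1/2$, then $y_i\ge x_i/2$, and (7) gives $N_i\ge x_i/4+L\ge\Lambda_{ii}/8$. Since $\omega_i^2\ge1/\Lambda_{ii}$, the last term is at most $29\sqrt L\,\omega_i$.

This proves (9).

**Step 4: contracts match every continuation.** Fix $(s,a)$, and let $v$ be any map with $v(s')\in\mathcal V_{h+1}(s')$ for all $s'$. We claim that some convex combination $\bar q$ of the pairs $q_h(s,a,\lambda)$, $\lambda\in\mathcal W$, satisfies
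$$\bar q\ge(\mathbb B_hv)(s,a)-\beta_h(s,a)\mathbf 1.\tag{10}$$

Fix $\lambda\in\mathcal W$ and let $z=z_h(s,a,\lambda)$. Define a second contract $z^\circ$ with the same $\lambda,\bar\phi,N$. Its cap $\alpha^\circ_{ij}$ is a maximizer in Lemma 1 for $\sigma_i(v_j)$, rounded down to $\mathcal G$. Its floor $f^\circ_j$ is $\inf v_j$, rounded down to $\mathcal G$. The polygons are closed downward, so $f^\circ\in\mathcal F_{h+1}$ and $z^\circ$ is listed.

Put $u=(r_h,g_h)(s,a)$, $E=(H-h)\sum_i\phi_iA_i$ and $E'=(H-h)\sum_i\phi_iA_i'$. Then
$$\begin{aligned}\lambda^\top(\mathbb B_hv-u)-3H/n&\le J_\mu(v;z^\circ)\\&\le J_{\widehat\mu}(v;z^\circ)+E\\&\le J_{\widehat\mu}(v^{z^\circ};z^\circ)+E\\&\le J_{\widetilde\mu}(v^{z^\circ};z^\circ)+E+E'\\&\le J_{\widetilde\mu}(v^z;z)+E+E'+H/n\\&\le J_\mu(v^z;z)+2E+2E'+H/n\\&\le\lambda^\top(B(z)-u)+2E+2E'+2H/n.\end{aligned}$$
The lines are justified as follows.

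- Line 1 pays $H/n$ for each of the roundings of $\alpha$, $f$ and $\phi$. Here $\|\phi-\bar\phi\|_1\le1/n$, and each bracket in $J_\mu$ lies in $[-H,H]$.
- Line 2 uses the definition of $A_i$.
- Line 3 holds state by state, because $v(s')$ is feasible in (2).
- Lines 4 and 6 apply Step 3 to listed contracts. No concentration bound is applied to the arbitrary map $v$.
- Line 5 uses the optimality of the planning step. Rounding $\alpha$ costs at most $H/n$, because each $\widetilde\mu_i$ has mass at most one.
- Line 7 undoes the rounding of $\phi$.

Together with (8), this gives
$$\lambda^\top\big(q_h(s,a,\lambda)-\mathbb B_hv\big)\ge-2(E+E')-2\Gamma_h-6H/n.$$
Every $\lambda'\in\Delta_2$ is within $\ell_1$-distance $1/n$ of $\mathcal W$, so passing to $\lambda'$ costs another $H/n$. Since $\omega_i\ge(n+1)^{-1/2}$, we have $7H/n\le2\Gamma_h$. By (9),
$$2(E+E')\le44(H-h)\sum_i\phi_i\chi_i+29\Gamma_h.$$
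The total loss is thus at most $44(H-h)\sum_i\phi_i\chi_i+33\Gamma_h=\beta_h(s,a)$. Hence
$$\min_{\lambda'\in\Delta_2}\ \max_{\lambda\in\mathcal W}\ \lambda'^\top\big(q_h(s,a,\lambda)-\mathbb B_hv\big)\ge-\beta_h(s,a).$$
The minimax theorem now gives (10).

**Step 5: finishing up.** Fix a policy $\pi$. For a history $\mathsf h$ that ends in $s$ at step $h$, let $V_h^\pi(\mathsf h)$ be its pair of robust values from then on. Nature chooses separately at each history, so
$$V^\pi_h(\mathsf h)=\sum_a\pi(a\mid\mathsf h)\,\big(\mathbb B_hV^\pi_{h+1}(\mathsf h,a,\cdot)\big)(s,a).$$

Define pairs $w_h(\mathsf h)\in\mathcal V_h(s)$ backward, starting from $w_{H+1}=0$. For each action $a$, apply (10) to $v=w_{h+1}(\mathsf h,a,\cdot)$. Then average the resulting pairs $\bar q$ under $\pi(\cdot\mid\mathsf h)$.

Since $\inf_PPF-\inf_PPF'\le\sup_PP(F-F')$, each coordinate $D_h$ of $V_h^\pi-w_h$ satisfies
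$$D_h(\mathsf h)\le\sum_a\pi(a\mid\mathsf h)\Big(\beta_h(s,a)+\sup_{P\in\mathcal P_h(s,a)}PD_{h+1}(\mathsf h,a,\cdot)\Big).$$
Unrolling this recursion shows that
$$\text{some }w_1\in\mathcal V_1(s_1)\text{ satisfies }w_1\ge(V_r^\pi,V_g^\pi)-\mathrm{Gap}(\pi)\mathbf 1.\tag{11}$$
Under the hypothesis of (b), $w_1$ is feasible in line 2 of the algorithm. Step 2 then gives (b).

**Running time.** With a fail state, $f=0$. Suppose $\mathcal V_{h+1}$ is stored at the $2n$ next states in the step-$h$ batches. Computing $\mathcal V_h(s)$ at any state takes $|\mathcal A|(n+1)$ planning programs, each followed by $n$ evaluations of (2). All of these are linear programs of polynomial size, and so is the choice of the distribution in line 3.

The vertices of the polygons lie in $\mathcal G^2$, so bit lengths do not grow across steps. The slack in Step 2 allows $\Gamma_h$ to be replaced by a rational number in $[0.6\,\Gamma_h,\Gamma_h]$. ∎

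### B.2 Proofs of Corollaries 1 and 2

Work on the event of Lemma 2. Fix $h$ and $P$, and put
$$a_i=\mathbb E_{\pi^\star,P}\,\phi_i(s_h,a_h),\qquad\gamma_i=(d/C^\star_{\rm rob})\min\{a_i^2,1/d\}.$$
Indices with $a_i=0$ contribute nothing. For the others, Assumption 2 and Jensen's inequality give $\Sigma_h\succeq\gamma_i\mathbf e_i\mathbf e_i^\top$. Consequently
$$\omega_{h,i}^2\le\frac{2\ell_0}{n\gamma_i},\qquad m_{h,i}\ge(\Sigma_h)_{ii}\ge\gamma_i,\qquad\frac{a_i}{\sqrt{\gamma_i}}\le\sqrt{C^\star_{\rm rob}}\,(d^{-1/2}+a_i).$$
Using $\sum_ia_i=1$, the bound $\chi_{h,i}\le\sqrt{\mathrm{err}_{h,i}/m_{h,i}}$ and Cauchy–Schwarz, we obtain
$$\sum_ia_i\omega_{h,i}\le2\sqrt{2\ell_0C^\star_{\rm rob}d/n},\qquad\sum_ia_i\chi_{h,i}\le2\sqrt{C^\star_{\rm rob}\sum_i\mathrm{err}_{h,i}}.$$
Summing over $h$, with $\sum_h(H-h)\le H^2/2$, proves Corollary 1.

Under Assumption 3, we have $\omega_{h,i}^2\le2\ell_0/(n\kappa)$ and $m_{h,i}\ge\kappa$. Substituting these into $\beta_h$ proves Corollary 2. ∎

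### B.3 Proof of Theorem 2

**Step 1: the instances.** An instance is determined by a problem in $\mathfrak P$, an index $k\le d$, a threshold function $t:\mathcal X\to[0,1]$ and weights $w\in\Delta_d$. The learner is told $k$, $t$ and $w$. The class $\mathfrak M(\mathfrak P)$ contains all such instances.

The feature coordinates are $1,\dots,d$ and five more, named $00,10,01,11,*$. The states are $\mathcal X$, the initial state $s_1$, and $o_{00},o_{10},o_{01},o_{11}$. At both steps, $\theta_r=\mathbf e_{10}+\mathbf e_{11}$ and $\theta_g=\mathbf e_{01}+\mathbf e_{11}$. The threshold is $b=3/4$. The features are listed below, and states with fewer actions repeat one of them.

| State | Action | Feature |
|---|---|---|
| $o_u$ | any | $\mathbf e_u$ |
| $x\in\mathcal X$ | $+$ | $(1-t(x))\mathbf e_{10}+t(x)\mathbf e_{00}$ |
| $x\in\mathcal X$ | $-$ | $t(x)\mathbf e_{01}+(1-t(x))\mathbf e_{00}$ |
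| $s_1$ | two *working* actions | $\frac14w+\frac14\mathbf e_u+\frac12\mathbf e_{11}$, for $u\in\{10,01\}$ |
| $s_1$ | *logging* actions | $\xi$, for $\xi\in\Xi$ |
| $s_1$ | five *covering* actions | $\frac12(\mathbf e_u+\mathbf e_{00})$, for each extra coordinate $u$ |

The factors at step 1 are $\mu_{1,*}=\delta_{s_1}$ and
$$\mu_{1,k}=\bar\rho\,p_k+(1-\rho)\delta_{o_{10}}+(\rho-\bar\rho)\delta_{o_{11}},$$
$$\mu_{1,i}=\bar\rho\,p_i+(1-\rho)\delta_{o_{01}}+(\rho-\bar\rho)\delta_{o_{11}}\qquad(i\le d,\ i\ne k).$$
All other factors, at both steps, equal $\delta_{o_{00}}$. Thus $o_{00}$ is a fail state.

At $s_1$, the behavior policy plays the logging action $\Phi$ with probability $1/2$, and otherwise a uniformly random covering action. Elsewhere it plays a fixed action.

One sample $(\Phi,X)$ is enough to simulate a trajectory. After a logging action at step 1, move to $X$ with probability $\bar\rho$. Otherwise draw $i\sim\Phi$ and sample from the remaining, known part of $\mu_{1,i}$. All other transitions are known.

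The matrix $\Sigma_1$ is block diagonal, with one block $\frac12\mathbb E\Phi\Phi^\top$ and one fixed positive definite block. The behavior policy returns to $s_1$ with probability $1/20$, so $\Sigma_2\succeq\Sigma_1/20$. Hence $\lambda_{\min}(\mathbb E\Phi\Phi^\top)\ge\kappa$ implies Assumption 3 with a constant multiple of $\kappa$.

**Step 2: the errors control a classification loss.** Fix the first action. Let $y(x)$ be the probability of then playing $+$ at $x$, and let $v$ be the resulting pair of step-2 values.

Under $\mu_{1,k}$, the reward value equals $1$ on atoms of mass $1-\bar\rho\ge\rho$. The utility value is positive on mass at most $\rho$. For $i\ne k$ the roles are exchanged. Therefore
$$\sigma_{1,k}(v_r)=1-\bar\rho-\rho+\bar\rho\,p_k\big((1-t)y\big),\qquad\sigma_{1,k}(v_g)=0,$$
$$\sigma_{1,i}(v_g)=1-\bar\rho-\rho+\bar\rho\,p_i\big(t(1-y)\big),\qquad\sigma_{1,i}(v_r)=0.$$

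Put $p^w=\sum_iw_ip_i$ and $\eta^w=w_kp_k/p^w$. After a working action, the sum of the two robust values is
$$\frac54+\frac{1-\bar\rho-\rho}4+\frac{\bar\rho}4\,p^w\big(\eta^w(1-t)y+(1-\eta^w)t(1-y)\big).$$
Inside the last bracket, the coefficient of $y$ is $\eta^w-t$. The sum is thus maximized by $y=\mathbb 1\{\eta^w>t\}$. Call the maximum $W$, so that $W\ge5/4$. After any other first action, the sum is at most $1$.

Under the maximizing $y$, the two working actions have utilities $1/2+G/4$ and $3/4+G/4$ for some $G\in[0,1]$. Some mixture of them has utility exactly $b$. Hence $V^\star=W-b$, and every policy satisfies
$$\text{Sub-Opt}(\pi)+\text{Violation}(\pi)=W-V_r^\pi-V_g^\pi\ge0.\tag{12}$$

Now draw the policy's random seed and fix it. This determines a first action and a rule $y:\mathcal X\to\{0,1\}$. Define
$$R(x)=|\eta^w(x)-t(x)|\cdot\mathbb 1\{(2y(x)-1)(\eta^w(x)-t(x))<0\}.$$
The sum of values after a working action is affine in $y$. Any other action loses at least $1/4$, while $R\le1$. Consequently
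$$\text{Sub-Opt}(\pi)+\text{Violation}(\pi)\ge\frac{\bar\rho}4\,\mathbb E_{\rm seed}\,p^wR.\tag{13}$$

For Remark 1, take $d=2$, $\mathcal X=\{1,2\}$, $p_i=\delta_i$, $\Phi$ uniform on $\{\mathbf e_1,\mathbf e_2\}$, $w=(1/2,1/2)$ and $t\equiv1/2$. A policy that treats the two states of $\mathcal X$ alike has $\mathbb E_{\rm seed}\,p^wR=1/4$.

**Step 3: binary search at all states at once.** Let $w$ be the average of $\Phi$ over $K$ samples. Fix $k$ and set $t_1\equiv1/2$.

In round $l=1,\dots,T$, use $K$ fresh samples to run the learner on the instance with threshold function $t_l$. Fix a random seed of its policy to obtain $y_l$ and $R_l$, and set
$$t_{l+1}=t_l+2^{-l-1}(2y_l-1).$$
By (13), $\mathbb E\,p^wR_l\le8\epsilon/\bar\rho$.

We claim that, at every $x$,
$$|\eta^w-t_{l+1}|\le2^{-l-1}+R_1+\dots+R_l.$$
This holds for $l=0$. If round $l$ moves in the wrong direction, the new distance is exactly $R_l+2^{-l-1}$. Otherwise it is $\big||\eta^w-t_l|-2^{-l-1}\big|$, and the claim follows from the induction hypothesis.

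Output $\widehat\eta_k=t_{T+1}$. Repeat this for every $k$, reusing the same samples. For $u\in\Delta_d$, write
$$\mathcal L(u)=\sum_k\|\widehat\eta_k\,p^u-u_kp_k\|_1.$$
We have shown that $\mathbb E\mathcal L(w)\le d\,(2^{-T-1}+8T\epsilon/\bar\rho)$. The decoding loss is $\mathcal L(m)$, and
$$\mathcal L(m)\le\mathcal L(w)+(d+1)\|w-m\|_1,\qquad\mathbb E\|w-m\|_1\le\sqrt{d/K}.$$
This gives the stated bound.

Under the stated access to features, $t_1(x),\dots,t_{T+1}(x)$ are computed in order, with one policy evaluation per round. The overhead is therefore polynomial. ∎

### B.4 Proof of Corollary 3

The left inequality follows from Theorem 2.

For the right inequality, consider the reserved trajectories that start with a logging action and then land in $\mathcal X$. They give independent samples of the decoding problem. Except with probability $e^{-\Omega(\bar\rho K)}$, there are at least $\lfloor\bar\rho K/16\rfloor$ of them.

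On $\mathcal X$, the step-1 posterior of the instance is $\eta$ padded with zeros. We estimate it by a nearly minimax decoding method. On the other five states, the probabilities $\mu_{1,i}(\cdot)$ are known, so the posterior depends only on the mean feature vector. By (4), substituting the empirical mean costs $\mathcal O(\sqrt{d/K})$ in expectation.

Take $\delta=1/K$. Outside an event of probability $\mathcal O(1/K)$, the bounds in Appendix B.2 give
$$\mathrm{Gap}(\pi^\star)\le C\big(\mathrm{err}+K^{-1/2}\log K\big).$$

Since $\mathrm{err}$ is unknown, we replace line 2 of the algorithm by the rectified objective of [9, 1]. That is, we choose $v\in\mathcal V_1(s_1)$ to maximize $v_r-2(b-v_g)_+$. By (11),
$$v_r-2(b-v_g)_+\ge V^\star-3\,\mathrm{Gap}(\pi^\star).$$
The pair $v$ is achieved by a policy, so (12) gives $v_r\le V^\star+(b-v_g)_+$. Both errors are therefore at most $3\,\mathrm{Gap}(\pi^\star)$. Taking expectations completes the proof. ∎

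### B.5 Proof of Theorem 4

**Step 1: the two cases.** For $p\in[0,1]$, let
$$\vartheta(p)=\min\{q:\mathsf D(\mathrm{Ber}(q)\|\mathrm{Ber}(p))\le\rho\}.$$
Applying Markov kernels to and from $\{0,1\}$ gives two facts.

- **(F1)** If $\mu'$ is in the ball around $\mu$, then $\mu'(B)\ge\vartheta(\mu(B))$ for every set $B$.
- **(F2)** For all distributions $\xi,\xi'$, the ball around $p\xi+(1-p)\xi'$ contains $\vartheta(p)\xi+(1-\vartheta(p))\xi'$.

Suppose $\vartheta(p)\ge p\,\vartheta(1)$ for all $p$. By (F1), every member of the ball around $\mu$ dominates $\vartheta(1)\mu$. By (F2) with $p=1$, every distribution that dominates $\vartheta(1)\mu$ is a member. This is case (a), with $\rho'=1-\vartheta(1)$.

Otherwise, $c:=p\,\vartheta(1)-\vartheta(p)$ is positive for some $p$. For $0<p'\le p$, (F2) with $\xi=\mathrm{Ber}(p'/p)$ and $\xi'=\delta_0$ gives $\vartheta(p')\le(p'/p)\vartheta(p)$. We may therefore take $p$ dyadic. Fix rational numbers $\epsilon\in(0,c/60]$ and $b\in[\vartheta(1)/2-\epsilon,\vartheta(1)/2]$.

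**Step 2: a planner separates disjoint distributions.** Let circuits sample distributions $D_1$ and $D_0$ on $\mathcal X=\{0,1\}^{3\ell}$. Take the states $\mathcal X\cup\{s_1,o_r,o_g,o\}$ and the actions $+$ and $-$. Set
$$\phi(s_1,\cdot)=\tfrac12(\mathbf e_1+\mathbf e_2),\quad\phi(x,+)=\phi(o_r,\cdot)=\mathbf e_1,\quad\phi(x,-)=\phi(o_g,\cdot)=\mathbf e_2,\quad\phi(o,\cdot)=\mathbf e_3.$$
Step 1 pays nothing. At step 2, $\theta_r=\mathbf e_1$ and $\theta_g=\mathbf e_2$. Let
$$\mu_{1,1}=pD_1+(1-p)\delta_{o_r},\qquad\mu_{1,2}=pD_0+(1-p)\delta_{o_g},$$
and let all other factors be $\delta_o$.

Suppose $D_1$ and $D_0$ have disjoint supports. Consider the deterministic Markov policy that plays $+$ exactly on the support of $D_1$. By (F1), both of its values are at least $\vartheta(1)/2$. The instance is thus feasible, and any policy with both errors at most $\epsilon$ has
$$V_r+V_g\ge\vartheta(1)-3\epsilon.$$

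Let $y_1$ and $y_0$ be that policy's probabilities of playing $+$ on a draw from $D_1$ and from $D_0$. By (F2), nature may use the factors
$$\vartheta(1)\mu_{1,1}+(1-\vartheta(1))\delta_o\qquad\text{and}\qquad\vartheta(p)D_0+(1-\vartheta(p))\delta_{o_g}.$$
This choice and its mirror image give
$$2V_r\le\vartheta(1)(py_1+1-p)+\vartheta(p)y_0,\qquad2V_g\le\vartheta(1)(1-py_0)+\vartheta(p)(1-y_1).$$
Adding them,
$$V_r+V_g\le\vartheta(1)-\frac c2\big(1-(y_1-y_0)\big).$$
Therefore $y_1-y_0\ge1-6\epsilon/c\ge0.9$.

**Step 3: breaking the generator.** Suppose that a planner and auxiliary-input one-way functions both exist. Take $G_\zeta$ from Lemma 3(a), and draw $x_0\in\{0,1\}^{3\ell}$ uniformly. As in [19], let $D_1$ be the law of $G_\zeta(U)$ and $D_0$ the law of $G_\zeta(U)\oplus x_0$. At most $2^{2\ell}$ values of $x_0$ make their supports meet, so this happens with probability at most $2^{-\ell}$.

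Run the planner for its polynomial time bound, and read an invalid output as a fixed policy. For large $\ell$,
$$\mathbb E(y_1-y_0)\ge(1-2^{-\ell})\Big(\frac23\cdot0.9-\frac13\Big)-2^{-\ell}\ge\frac15.$$

Given a challenge $x$, toss a fair coin. On heads, accept if the policy plays $+$ at $x$. On tails, accept if it plays $-$ at $x\oplus x_0$. A uniform challenge is accepted with probability $1/2$. A challenge $G_\zeta(U)$ is accepted with probability $\frac12+\frac12\mathbb E(y_1-y_0)\ge0.6$. This holds for all sufficiently long $\zeta$, contradicting Lemma 3(a). ∎

### B.6 Proof of Theorem 3

**Hardness.** For total variation, $\vartheta(p)=(p-\rho)_+$. Taking $p=1/2$ in Appendix B.5 gives $c=\bar\rho/2$, and hence hardness at $\epsilon=\bar\rho/120$.

**The planner.** Suppose auxiliary-input one-way functions do not exist. For each $h$, build a circuit that draws an index $I\le d$, giving each index probability at least $1/(2d)$, and outputs a sample of $\mu_{h,I}$.

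Generate the batches from this circuit, with features $\mathbf e_I$ and payoffs $\mathbf e_I^\top\theta_{j,h}$. Appendices B.1 and B.2 use only that the samples are independent, are identically distributed within a step, and follow the linear model. They therefore apply, with $\kappa=1/(2d)$.

To build a decoder, fix $M$ independent seeds for the inverter of Lemma 3(b). Let $\widehat\eta_{h,i}(s')$ be the fraction of seeds for which the inverter, on input $s'$, returns coins that select the index $i$. Exact posterior sampling would select $i$ with probability $\eta_{h,i}(s')$. Hence
$$\mathbb E\sum_i\mathrm{err}_{h,i}\le2\gamma+\sqrt{d/M}.$$

Take $\delta=1/10$, and take $n$, $M$ and $1/\gamma$ to be sufficiently large polynomials in $d$, $H$ and $1/\epsilon$. By Markov's inequality and Corollary 2, with probability at least $2/3$ the event of Theorem 1 holds and $\mathrm{Gap}(\pi^\star)\le\epsilon/2$. On this event, `DECO-VI` with tolerance $\epsilon/2$ returns a polynomial-time policy with both errors at most $\epsilon/2$.

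Finally, implement each random choice of the policy with fair coins, to within total variation $\epsilon/(2H^2)$. This changes its values by at most $\epsilon/2$ and gives the required circuit. ∎
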